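# Exact Minimax Rates for Certifying Precision Envelopes Under Missing at Random

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nakamura's precision envelope turns a precision requirement into two thresholds on the missingness rate. This article determines how accurately data can locate the threshold below which a nontrivial relative requirement is guaranteed. The estimand is the mean of a bounded outcome that is missing at random. The $d$ covariates have a density bounded above and below, and the observation probability is bounded below but otherwise arbitrary. The regression function has Hölder smoothness above $d/2$, and the conditional variance is bounded below and has Hölder smoothness $\beta$. The minimax error for the guaranteed threshold is then of exact order

$$r_n=n^{-\beta/(2\beta+d)}(\log n)^{-(\beta+d)/(2\beta+d)}.$$

Intervals whose length is of smaller order have worst-case coverage tending to zero, so uniform root-$n$ inference is impossible for every finite $\beta$. A multiscale polynomial estimator attains $r_n$ over all missingness rates at once, with no margin condition, propensity model or bootstrap assumption. The other threshold is estimable at the root-$n$ rate when $\beta>d/2$. Without smoothness, only the guaranteed phase can be certified, and for a known mechanism an exact formula says how far. The method also shows that $r_n$ is the minimax rate for the $L_1$ norm over a Hölder ball in Gaussian white noise, which removes the logarithmic gap in the bounds of Lepski, Nemirovski and Spokoiny.

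**Keywords:** conditional variance; expected shortfall; minimax rate; missing at random; nonsmooth functional; precision envelope

## 1. Introduction

A tolerable proportion of missing data, once it is computed from a study, is an estimate like any other. Suppose that a registry must keep 80% of its complete-data information about a mean, and that a calculation on its records puts the safe missingness rate at 5%. The protocol will quote that figure, and later cohorts will be judged against it. Before relying on it, the analyst should ask: how accurately can any method find the safe rate?

Nakamura [1] defined the quantity in question. Consider the missing at random (MAR) mechanisms that share a missingness rate and a floor on the observation probability. Their efficiency bounds fill an interval, the precision envelope, whose adverse endpoint is determined by a tail mean of the conditional variance. The two endpoints cross a precision requirement at two thresholds, which separate a guaranteed, an allocation-sensitive and an inadmissible phase.

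The inference in [1] is root-$n$ on a prespecified grid. It needs convergence rates for three nuisance functions, margin conditions around the tail cutoff, and an assumed bootstrap expansion. Its fast version covered only 54% of the time in an experiment with random forests. It was left open whether such conditions belong to the method or to the problem.

The answer differs between the two thresholds. Over the smoothness class of Section 2, the favorable endpoint needs none of these conditions. For the adverse endpoint, the bootstrap assumption and the propensity model can be dropped, but dropping the margin condition costs the root-$n$ rate. This article finds exactly what rate remains. The hardest laws are almost homoskedastic, so they lie next to the most common working model.

Tail means of a conditional expectation also measure worst-case subpopulation loss and treatment-effect risk [2,3], where inference rests on estimating the conditional expectation accurately enough. That nondifferentiability obstructs regular estimation is well known [4]. Rough regression functions create a separate difficulty for variance estimation [5,6], which the smoothness assumption here excludes.

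The closest earlier work concerns the $L_1$ norm of a function in white noise. For $d=1$, Lepski et al. [7] attained $(n\log n)^{-\beta/(2\beta+1)}$ over Hölder balls, with a lower bound smaller by a power of $\log n$. Han et al. [8] showed that this upper rate is exact over Nikolskii–Besov balls with a finite integrability index. No matching bounds over Hölder balls are known to the present author. Unbiased estimation of an approximating polynomial and lower bounds by moment matching are taken from this literature [7–10]. The new step in the upper bound gives each spatial scale its own polynomial degree. The new step in the lower bound is a weighted approximation inequality that captures the dependence on the tail mass.

Under Assumptions 1–3 below, Theorems 1 and 2 give matching bounds for the adverse endpoint, including their dependence on the missingness rate down to a polynomially small value. Corollary 1 transfers them to regression functions and white noise. Theorem 3 treats the favorable endpoint, and Corollary 2 converts these results into statements about thresholds and phases. Theorem 4 describes what remains when smoothness is dropped. The proofs are in Supplementary Sections S1–S6.

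## 2. Precision Envelopes as Statistical Targets

### 2.1. Data Structure and Assumptions

The data are $n$ independent copies of $(W,R,RY)$, where $R$ indicates that $Y$ was observed. The estimand is $E(Y)$. A mean of a known function of $W$ and an all-or-none block is covered by taking $Y$ to be that function. Table 1 lists the notation.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $m(W)$, $v(W)$ | Conditional mean and variance of $Y$ |
| $e(W)$, $f$ | Observation probability in the data; density of $W$ |
| $q$, $a$ | Missingness rate under evaluation; tail mass $a=q/(1-\pi_L)$ |
| $A$, $V_{\rm full}$ | $\mathrm{Var}\{m(W)\}$ and $\mathrm{Var}(Y)$ |
| $V^-(q)$, $V^+(q)$ | Favorable and adverse efficiency bounds |
| $S(a)$ | Mean of the largest fraction $a$ of $v(W)$ |

Let $\mathcal C^s(L)$ consist of the functions on $[0,1]^d$ whose partial derivatives of order less than $s$ are bounded by $L$, the highest of these being Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

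**Assumption 1 (MAR and overlap).** $R$ is independent of $Y$ given $W$, and $e\ge\pi_L$ for a known $\pi_L\in(0,1)$.

**Assumption 2 (bounded design and outcome).** $W\in[0,1]^d$, $1/L\le f\le L$ and $|Y|\le1$, where $L\ge4$.

**Assumption 3 (smoothness).** $m\in\mathcal C^\alpha(L)$ with $\alpha>d/2$, and $v\in\mathcal C^\beta(L)$ with $\beta>0$ and $v\ge1/L$.

Write $\mathcal P$ for the resulting class. Neither $e$ nor $f$ need be continuous. Constants $c,C$ depend only on $d,\alpha,\beta,L,\pi_L$ and, where they appear, $a_0$ and $\rho_0$. Statements about rates hold for all sufficiently large $n$, and estimators may be randomized. Put

$$M=\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+d)},\qquad r_n=\frac{M}{\log n},\qquad \epsilon_n=n^{-1/2}+\Big(\frac{\log^2n}{n}\Big)^{\beta/d}. \tag{1}$$

The quantity $\epsilon_n$ is smaller than $r_n$ by a power of $n$.

### 2.2. Endpoints and Thresholds

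A mechanism $\pi(W)$ has efficiency bound $A+E\{v(W)/\pi(W)\}$. For $q\in[0,1-\pi_L]$, let $V^-(q)$ and $V^+(q)$ be its infimum and supremum subject to $\pi_L\le\pi\le1$ and $E\pi(W)=1-q$.

The upper tail mean of a bounded variable $X$ with quantile function $Q_X$ has the standard forms [11]

$$\mathrm{ES}_a(X)=\frac1a\int_{1-a}^1Q_X(u)\,du=\min_t\Big\{t+\frac{E(X-t)_+}{a}\Big\}=\max_{0\le\sigma\le1,\ E\sigma=a}\frac{E(\sigma X)}{a}. \tag{2}$$

For atomless $W$, Theorem 4 of [1] states that

$$V^+(q)=V_{\rm full}+\frac q{\pi_L}S(a),\qquad S(a)=\mathrm{ES}_a\{v(W)\}. \tag{3}$$

A requirement to retain a fraction $\rho_0$ of the information gives the guaranteed and possible thresholds

$$q_G^*=\sup\{q:V^+(q)\le V_{\rm full}/\rho_0\},\qquad q_P^*=\sup\{q:V^-(q)\le V_{\rm full}/\rho_0\}. \tag{4}$$

A rate is guaranteed if $q\le q_G^*$, inadmissible if $q>q_P^*$, and allocation-sensitive otherwise. Every admissible mechanism retains at least the fraction $\pi_L$, so the nontrivial requirements are $\rho_0\in(\pi_L,1)$.

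## 3. Exact Rates for the Adverse Endpoint

### 3.1. Matching Bounds

**Theorem 1 (simultaneous upper bound).** *There are estimators $\hat S$ and $\hat V^+$ such that, under every law in $\mathcal P$, with probability at least $1-Cn^{-2}$,*

$$|\hat S(a)-S(a)|\le C\,r_n\log(2/a)\quad\text{for all }a\in[M^{d/\beta},1], \tag{5}$$

$$\sup_{0\le q\le1-\pi_L}|\hat V^+(q)-V^+(q)|\le C\,r_n. \tag{6}$$

**Theorem 2 (lower bound).** *Fix $a_0<1$. For every $a\in[M^{d/\beta},a_0]$,*

$$\inf_{\hat S}\sup_{\mathcal P}E|\hat S-S(a)|\ge c\,r_n\log(2/a). \tag{7}$$

*The bound persists when $f\equiv1$, $m\equiv0$ and $e$ is any fixed known mechanism, including complete observation.*

On this range, the adverse excess variance $V^+(q)-V_{\rm full}$ therefore has minimax error of order $q\log(2/q)\,r_n$. At a fixed tail mass, the error in $S(a)$ is smaller than the sup-norm rate $M$ by a full factor of $\log n$. The advantage disappears as the tail mass becomes polynomially small. An unknown, arbitrarily rough mechanism affects only the constants.

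### 3.2. The Multiscale Estimator

Reserve the covariates $W_1,\dots,W_{n'}$ of $n'=\lfloor n/2\rfloor$ records as evaluation points. From the other records draw independent samples of Poisson size: three with mean size $n/20$, and $\lceil\log n\rceil$ blocks with mean size $n/(20\lceil\log n\rceil)$. The records run out only with exponentially small probability, in which case return zero.

A *local fit of side $h$* is a least-squares polynomial fit to the observed responses in each dyadic cube of side $h$ (Section S1). Put $\gamma=d/\{10(2\beta+d)\}$. A large constant $C_1$ and a small constant $c_1$ are chosen in Section S2.

*Step 1 (pilot).* On the first sample, fit $Y$ with side of order $(\log n/n)^{1/(2\alpha+d)}$ and clip to $[-1,1]$, obtaining $\hat m$. Set $X=\{Y-\hat m(W)\}^2$. On the second sample, fit $X$ with side $h_0\asymp M^{1/\beta}$ and clip to $[0,1]$, obtaining $\tilde v$.

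*Step 2 (increments across scales).* Let $J$ be the least integer with $2^{-J\beta}\le1/\log n$. For $0\le j\le J$ put

$$h_j=2^{-j}h_0,\qquad M_j=C_1M2^{-j\beta},\qquad k_j=\lceil c_1\log n/(j+1)^3\rceil.$$

Assign $k_j$ blocks to level $j$, using no block twice. In the $b$th of these blocks compute fits $\hat v_j,\hat v_{j-1}$ of $X$ with sides $h_j,h_{j-1}$, where $\hat v_{-1}$ means $\tilde v$. Set

$$Z_{jb}(w)=\{\hat v_j(w)-\hat v_{j-1}(w)\}/M_j.$$

*Step 3 (polynomial smoothing).* For an integer $\ell\ge1$, let $\xi_0,\dots,\xi_J$ be independent angles, where $\xi_j$ has the Jackson density of Lemma S2 with parameters $(k_j,\ell)$. Define

$$P_{w,t}(\cos x_0,\dots,\cos x_J)=E_\xi\Big(\tilde v(w)+\sum_jM_j\cos(x_j+\xi_j)-t\Big)_+-(\tilde v(w)-t)_+. \tag{8}$$

This is a polynomial of degree at most $k_j$ in its $j$th argument. Replace each monomial $\prod_jy_j^{l_j}$ by $\prod_j\prod_{b\le l_j}Z_{jb}(w)$, and truncate the result at $\pm Mn^{3\gamma}$. Call it $\hat P_{w,t}$.

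*Step 4 (tail mean).* Put

$$\hat H_\ell(t)=\frac1{n'}\sum_{i\le n'}\big\{(\tilde v(W_i)-t)_++\hat P_{W_i,t}\big\}. \tag{9}$$

For $a\ge n^{-\gamma/2}$, take $\ell=\lceil\log(2/a)\rceil$ and let $\hat S(a)$ be the minimum of $t+\hat H_\ell(t)/a$ over the multiples of $1/n$ in $[-2,2]$. For smaller $a$, use the empirical tail mean of the $\tilde v(W_i)$. Clip $\hat S$ to $[0,1]$.

Finally, fit $Y$ and $Y^2$ on the third sample with side of order $(\log^2n/n)^{1/d}$. Their averages over the evaluation points give $\hat V_{\rm full}$, and (3) gives $\hat V^+$. Undersmoothing in place of a propensity model follows [12].

Fine scales are noisy, so they can support only low degrees. Hölder smoothness makes their increments geometrically small, so low degrees suffice. The approximation error is governed by $\sum_jM_j/k_j$, which is of order $r_n$. The logarithm of the variance inflation is governed by $\sum_j(j+1)k_j$, which is a small multiple of $\log n$.

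### 3.3. Regression Functions and White Noise

**Corollary 1 (tail means and the $L_1$ norm).** *(i) Under Assumptions 1 and 2 with $m\in\mathcal C^\beta(L)$, the minimax absolute error is of order $r_n$ for $E|m(W)|$, and of order $r_n\log(2/a)$ for $\mathrm{ES}_a\{m(W)\}$ when $a\in[M^{d/\beta},a_0]$.*

*(ii) In the model $dX(w)=g(w)\,dw+n^{-1/2}dB(w)$ on $[0,1]^d$, where $dB$ is Gaussian white noise, the minimax absolute error for $\int|g|$ over $\mathcal C^\beta(L)$ is of order $r_n$.*

The upper rate of [7] is thus not optimal over Hölder balls. It exceeds the minimax rate by a factor $(\log n)^{1/(2\beta+1)}$.

## 4. Certification of the Phases

### 4.1. The Favorable Endpoint

**Theorem 3 (favorable endpoint).** *There is an estimator with*

$$\sup_{\mathcal P}E\sup_{0\le q\le1-\pi_L}|\hat V^-(q)-V^-(q)|\le C\epsilon_n.$$

*This is the root-$n$ rate when $\beta>d/2$.*

The theorem allows positive mass at the clipping boundaries of the favorable allocation.

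### 4.2. The Two Thresholds

**Corollary 2 (thresholds).** *Fix $\rho_0\in(\pi_L,1)$.*

*(i) $\inf_{\hat q}\sup_{\mathcal P}E|\hat q-q_G^*|\asymp r_n$.*

*(ii) If intervals $I_n$ have length bounded by a sequence that is $o(r_n)$, then $\inf_{\mathcal P}P(q_G^*\in I_n)\to0$.*

*(iii) There are estimators such that, for each $\delta\in(0,1)$ and every law in $\mathcal P$, the intervals $\hat q_G\pm Cr_n$ and $\hat q_P\pm C\epsilon_n/\delta$ jointly cover $q_G^*$ and $q_P^*$ with probability at least $1-\delta-Cn^{-2}$.*

On the event in (iii), every missingness rate outside the two intervals receives its correct phase. By (ii), the indeterminate zone around $q_G^*$ cannot be made of smaller order.

### 4.3. Certification Without Smoothness

Without Assumption 3, the relevant quantity is the smallest attainable tail mean of the squared residual itself:

$$S^\dagger(a)=\inf_{g,t}\Big\{t+\frac1aE\big(\{Y-g(W)\}^2-t\big)_+\Big\}. \tag{10}$$

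The infimum is over $t\in[0,4]$ and measurable $g$ with values in $[-1,1]$. Fix $e$, $\rho_0\in(0,1)$, $q\in(0,1-\pi_L)$ and $\delta\in(0,1)$. Consider rules that return a phase or "indeterminate". Call a rule *valid* if it returns a wrong phase with probability at most $\delta$ under every law that satisfies Assumptions 1 and 2 with this $e$.

**Theorem 4 (limits of learner-free certification).** *At every such law and every sample size:*

*(i) A valid rule returns "allocation-sensitive" or "inadmissible" with probability at most $\delta$.*

*(ii) If $(q/\pi_L)S^\dagger(a)>(1/\rho_0-1)V_{\rm full}$, it returns "guaranteed" with probability at most $\delta$.*

*Conversely, when $e$ is known, any learner for $(g,t)$ yields a valid rule. If the learner's risk in (10) converges in probability to $S^\dagger(a)$ and the inequality in (ii) is strictly reversed, that rule returns "guaranteed" with probability tending to one.*

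The impossibility argument is of the kind used by Barber [13]. Bounding a covariate-level worst case by a joint one is familiar from distributionally robust learning [14]. The theorem shows that no valid rule improves on that bound here.

## 5. Illustration

Let $W$ be uniform, let $Y$ be independent of $W$ and uniform on $[-1,1]$, and take $\pi_L=0.20$ and $\rho_0=0.80$. Then $v\equiv1/3$, so $q_G^*=5\%$ and $q_P^*=20\%$.

By symmetry and convexity, $g\equiv0$ is optimal in (10), and $aS^\dagger(a)=\{1-(1-a)^3\}/3$. Equality in Theorem 4(ii) occurs at $q=0.8\{1-(15/16)^{1/3}\}\approx1.7\%$. Rates between this value and 5% are safe, but they cannot be certified without a further assumption.

With $d=2$ and $\alpha=\beta=2$, smoothness closes that gap at the rate $n^{-1/3}(\log n)^{-2/3}$, while the 20% threshold is located at the root-$n$ rate. The laws used to prove Corollary 2(ii) converge to this example.

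## 6. Discussion

The lower bounds do not contradict the pointwise results of [1]. The hard laws place positive mass at the tail cutoff, which the regularity conditions of that article are designed to exclude. The bounds show that no choice of learner or bootstrap can remove those conditions and keep root-$n$ width.

Several limitations remain. The estimator uses $\alpha$, $\beta$ and $L$, and its constants are conservative. It establishes the attainable order and has not been tuned or simulated. The outcome is bounded, the records are independent, and the covariate dimension is fixed. Regression smoothness at or below $d/2$ is not treated. For $\beta\le d/2$, the rate in Theorem 3 is only an upper bound.

## 7. Conclusions

The two ends of the precision envelope differ in statistical difficulty. Under Assumptions 1–3, the guaranteed threshold can be located to order $r_n$ and no better, whatever the actual mechanism. The possible threshold can be located faster by a power of $n$. Without smoothness and with a known mechanism, the tail mean of the squared residual determines how much missingness can be certified as safe.

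## Supplementary Materials

### S1. Local Fits and the Smoothing Kernel

**Lemma S1.** *Let $|X|\le4$ and $|E(X\mid W,R=1)-g(W)|\le\eta_0$, where $g\in\mathcal C^s(C)$ and $\eta_0\ge1/n$. Take a Poisson sample of mean size $N\le n$ and a dyadic side $h$ with $Nh^d\ge\log^2n$. Put $\eta=h^s+\eta_0$. There is a bounded local fit $\hat g$, using in each cube only the records of that cube, with the following properties.*

*(a) $|E\hat g(w)-g(w)|\le C\eta$ and $E\{\hat g(w)-g(w)\}^2\le C\{\eta^2+(Nh^d)^{-1}\}$.*

*(b) With probability at least $1-Cn^{-3}$, $\|\hat g-g\|_\infty\le C\{\eta+\sqrt{\log n/(Nh^d)}\}$.*

*(c) Suppose $N\asymp n$, the fixed points $w_1,\dots,w_{n'}$ number at most $Cnh^d$ per cube, and $|u_i|\le C$. Then $G=n'^{-1}\sum_iu_i\{\hat g(w_i)-g(w_i)\}$ satisfies $E|G|\le C(\eta+n^{-1/2})$. Moreover, $|G|\le C(\eta+\sqrt{\log n/n})$ with probability at least $1-Cn^{-3}$.*

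*Proof.* Let $\phi$ be a basis of the polynomials of degree less than $s$, rescaled to the cube. The covariates of the observed records form a Poisson process with intensity between $N\pi_L/L$ and $NL$. Hence the matrix $(Nh^d)^{-1}\sum_iR_i\phi(W_i)\phi(W_i)^\top$, summed over the cube, has expectation at least $cI$.

Call the cube regular if this matrix is at least $cI/2$ and the cube holds at most $2LNh^d$ records. By Bernstein's inequality, applied entrywise, regularity fails with probability at most $C\exp(-c\log^2n)$. Use least squares on regular cubes and zero elsewhere.

On a regular cube, $\hat g(w)=\sum_i\omega_i(w)X_i$. The weights depend only on the pairs $(W_i,R_i)$, are bounded by $C/(Nh^d)$, and reproduce polynomials. Given those pairs, the bias is therefore at most $C\eta$, and the responses are independent. This proves (a). Hoeffding's inequality for each fitted coefficient, with a union bound over at most $n$ cubes, proves (b). In (c), at most $Cn$ responses enter $G$, each with weight at most $C/n$, so the same argument applies. ∎

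With probability at least $1-Cn^{-3}$, the evaluation points satisfy the count condition in (c) for all the sides used below. Since $E(Y^2\mid W)=v+m^2$ has smoothness $\min(\alpha,\beta)$, part (c) and Hoeffding's inequality give

$$E|\hat V_{\rm full}-V_{\rm full}|\le C\epsilon_n,\qquad P\big(|\hat V_{\rm full}-V_{\rm full}|>C\epsilon_n\sqrt{\log n}\big)\le Cn^{-3}. \tag{S1}$$

In the next lemma, $\pi$ is the circle constant. The kernel is the classical generalized Jackson kernel [15].

**Lemma S2.** *For integers $k,\ell\ge1$, put $u=\lfloor k/(\ell+1)\rfloor+1$. Let $\xi$ have density on $[-\pi,\pi]$ proportional to $\{\sin(ux/2)/\sin(x/2)\}^{2\ell+2}$. This density is an even trigonometric polynomial of degree at most $k$, and $\|\xi\|_\ell\le C\ell/k$ for an absolute constant $C$.*

*Proof.* The degree is $(\ell+1)(u-1)\le k$. The function $|\sin(ux/2)|/\{u|\sin(x/2)|\}$ is at most $\min\{1,\pi/(u|x|)\}$, and it is at least $2/\pi$ when $|x|\le\pi/u$. Substituting $x=\pi z/u$ gives

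$$E|\xi|^\ell\le(\pi/u)^\ell(\pi/2)^{2\ell+2}\int_0^\infty z^\ell\min(1,z^{-2\ell-2})\,dz.$$

The integral equals $2/(\ell+1)\le1$, and $u\ge k/(\ell+1)$. ∎

### S2. Proof of Theorem 1

Because $\alpha>d/2$, Lemma S1(b) gives $\|\hat m-m\|_\infty^2\le n^{-1/2}$. Under MAR,

$$E(X\mid W,R=1,\hat m)=v+(\hat m-m)^2.$$

Lemma S1 thus applies to $X$ with $g=v$ and $\eta_0=n^{-1/2}$, and it gives $\|\tilde v-v\|_\infty\le CM$. These two bounds and the count condition hold with probability at least $1-Cn^{-3}$. Until the paragraph on sampling error, condition on $\hat m$, $\tilde v$ and the evaluation points in this event.

*The increments.* Let $\bar v_j(w)$ be the expectation of a block fit of side $h_j$. It is the same for every block. Put $\bar v_{-1}=\tilde v$. A block has $Nh_j^d\asymp M^{-2}2^{-jd}$, which exceeds $\log^2n$ because $J=O(\log\log n)$. Also $n^{-1/2}\le M2^{-J\beta}$. Lemma S1(a) therefore gives $|\bar v_j-v|\le CM2^{-j\beta}$. For $C_1$ large enough,

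$$y_j(w):=EZ_{jb}(w)=\frac{\bar v_j(w)-\bar v_{j-1}(w)}{M_j}\in[-1,1],\qquad \Big|\tilde v+\sum_jM_jy_j-v\Big|\le Cr_n. \tag{S2}$$

The same lemma gives $\|Z_{jb}(w)\|_2\le C2^{j(\beta+d/2)}$. This constant, which we take to be at least one, does not depend on $c_1$.

*Stochastic error.* The right side of (8) is the convolution of a function even in each $x_j$ with even trigonometric polynomials of degrees at most $k_j$. It is therefore a polynomial in the $\cos x_j$ with those degrees. It is bounded by $\sum_jM_j\le CM$ on $[-1,1]^{J+1}$.

Its coefficients in the product Chebyshev basis are then at most $2^{J+1}CM$. The absolute monomial coefficients of the Chebyshev polynomial of degree $l$ sum to at most $3^l$. Hence the absolute monomial coefficients of $P_{w,t}$ sum to at most $CM\prod_j3^{k_j+1}$.

The $Z_{jb}(w)$ are independent. Before truncation, $\hat P_{w,t}$ thus has mean $P_{w,t}\{y(w)\}$ and $L_2$ norm at most

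$$CM\prod_j\big(3C2^{j(\beta+d/2)}\big)^{k_j+1}\le CM\exp\Big\{C\sum_j(j+1)(k_j+1)\Big\}\le CM\exp\{C(c_1\log n+J^2)\}.$$

Choose $c_1$ so small that this is at most $CMn^\gamma$ and that $\sum_jk_j\le\lceil\log n\rceil$. Truncation at $Mn^{3\gamma}$ then changes the mean by at most $CMn^{-\gamma}$.

The blocks are Poisson samples, so the terms of (9) from different cubes of side $h_0$ are independent. Each cube carries a fraction at most $Ch_0^d$ of the evaluation points. By Hoeffding's inequality, $\hat H_\ell(t)$ differs from its mean by at most $CMn^{3\gamma}h_0^{d/2}\sqrt{\log n}$, except with probability $n^{-4}$. Since $h_0^{d/2}\asymp(\log n/n)^{5\gamma}$, a union bound shows that with probability at least $1-Cn^{-2}$,

$$|\hat H_\ell(t)-H_\ell(t)|\le CMn^{-\gamma}\quad\text{for all grid points }t\text{ and all }\ell\le\log n. \tag{S3}$$

Here $H_\ell(t)$ is (9) with $\hat P_{W_i,t}$ replaced by $P_{W_i,t}\{y(W_i)\}$.

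*Approximation error.* Let $I$ be uniform on $\{1,\dots,n'\}$ and independent of the angles. Define

$$U=\tilde v(W_I)+\sum_jM_j\cos\{\arccos y_j(W_I)+\xi_j\}.$$

Then $H_\ell(t)=E(U-t)_+$. By (S2), $|U-v(W_I)|\le Cr_n+\sum_jM_j|\xi_j|$. Lemma S2 gives

$$\|U-v(W_I)\|_\ell\le Cr_n+\frac{C\ell M}{\log n}\sum_j(j+1)^32^{-j\beta}\le C\ell r_n. \tag{S4}$$

Write $S_n(a)=\mathrm{ES}_a\{v(W_I)\}$. The last form in (2) and Hölder's inequality yield

$$|\mathrm{ES}_a(U)-S_n(a)|\le a^{-1/\ell}\|U-v(W_I)\|_\ell.$$

For $\ell=\lceil\log(2/a)\rceil$, we have $a^{-1/\ell}\le3$.

Suppose $a\ge n^{-\gamma/2}$. Since $U\in[-2,2]$, restricting the minimum in (2) to the grid costs at most $1/(na)$. Replacing $H_\ell$ by $\hat H_\ell$ costs at most $CMn^{-\gamma}/a$. Both costs are $O(r_n)$, so

$$|\hat S(a)-S_n(a)|\le Cr_n\log(2/a). \tag{S5}$$

For $a<n^{-\gamma/2}$, the plug-in error is at most $CM$, which also satisfies (S5).

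*Sampling error.* Let $T(x)=P\{v(W)>x\}$, and let $T_n$ be its empirical version at the evaluation points. Then

$$aS(a)=\int_0^1\min\{a,T(x)\}\,dx,$$

and likewise for $S_n$. Apply the quantile transform, then Bernstein's inequality at the levels $i/n$, then monotonicity. With probability at least $1-Cn^{-3}$,

$$|T_n(x)-T(x)|\le C\{\sqrt{T(x)\log n/n}+\log n/n\}\quad\text{for all }x.$$

Let $a\ge M^{d/\beta}$. Where $T>2a$, both $T$ and $T_n$ exceed $a$. Elsewhere they differ by at most $C\sqrt{a\log n/n}$. Hence

$$|S_n(a)-S(a)|\le C\sqrt{\log n/(na)}=CM\sqrt{M^{d/\beta}/a}.$$

This is at most $CM$, and it is $O(r_n)$ when $a\ge n^{-\gamma/2}$. Together with (S5), it proves (5).

For every $a$ we also have $a|S_n(a)-S(a)|\le C\sqrt{\log n/n}$. Since $a\log(2/a)\le1$, equations (3), (S1) and (S5) give (6). ∎

### S3. Proof of Theorem 2

**Lemma S3.** *For an integer $k\ge1$ and $a\in[\exp(-k),1]$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $k$ moments such that*

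$$\nu_0((0,1])\le\frac a2,\qquad\nu_1((0,1])\le\frac a2,\qquad\int x_+\,d(\nu_1-\nu_0)\ge\frac{c\,a\log(2/a)}{k},$$

*where $c>0$ is absolute.*

*Proof.* Let $\omega\in(0,1)$ be the harmonic measure, at the point $1$, of the slit $[-1,0]$ in the slit disc $\{|z|<2\}\setminus[-1,0]$. Put

$$s=4/\omega+\log(1/a),\qquad b=\exp(-s)\le a/2,\qquad\varepsilon=\omega s/(100k)\le1/20.$$

We claim that no polynomial $P$ of degree at most $k$ satisfies both

$$|P|\le b\varepsilon\ \text{ on }[-1,0],\qquad|P(x)-x|\le\varepsilon\ \text{ on }[0,1].$$

Otherwise, set $Q(x)=\{P(x)-P(x-4\varepsilon)\}/(6\varepsilon)$. Then $|Q|\le1$ on $[-1/2,1/2]$, $|Q|\le b$ on $[-4\varepsilon,0]$, and $Q(4\varepsilon)\ge1/3$.

Bernstein's lemma [16] bounds a polynomial of degree at most $k$ that is at most one on $[-1,1]$ by $\max_\pm|z\pm\sqrt{z^2-1}|^k\le\exp(k|z|)$. Thus $|Q(z)|\le\exp(2k|z|)$, and $\log|Q|\le\omega s/2$ on $|z|\le8\varepsilon$.

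The two-constants theorem [16] bounds $\log|Q|$ by the average of its boundary bounds under harmonic measure. Apply it in this disc, slit along $[-4\varepsilon,0]$. It gives

$$\log|Q(4\varepsilon)|\le-\omega s+\omega s/2\le-2,$$

which contradicts $Q(4\varepsilon)\ge1/3$.

Now equip $C[-1,0]\oplus C[0,1]$ with the norm $\max(\|g_1\|_\infty/b,\|g_2\|_\infty)$. By the claim, $(0,x)$ is at distance at least $\varepsilon$ from the polynomials of degree at most $k$. The Hahn–Banach and Riesz theorems give signed measures $\sigma_1$ on $[-1,0]$ and $\sigma_2$ on $[0,1]$ whose sum annihilates those polynomials, with

$$b\|\sigma_1\|+\|\sigma_2\|\le1,\qquad\int x\,d\sigma_2\ge\varepsilon.$$

The measure $\sigma=b(\sigma_1+\sigma_2)$ has total variation at most one and variation at most $b$ on $(0,1]$. It satisfies $\int x_+\,d\sigma\ge b\varepsilon$. Its positive and negative parts have equal mass. Completing each with an atom at zero gives $\nu_1$ and $\nu_0$. ∎

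*The hard laws.* Incomplete data with a known mechanism can be simulated from complete data, so it suffices to treat complete data. Take $f\equiv1$, and divide $[0,1]^d$ into $K=h_0^{-d}$ cubes.

Fix a smooth function $0\le\Psi\le1$, supported inside the open unit cube on a set of volume at most $1-a_0$, and equal to one on a set of volume $\omega_0>0$. Let $\Psi_z$ be its rescaling to cube $z$. For $\mu_z\in[-1,1]$ and $\tau=c_0M$, put

$$v=\frac13+\tau\sum_z\mu_z\Psi_z.$$

Give $Y$ the conditional density

$$\tfrac12\big[1+\{v(w)-\tfrac13\}\psi(y)\big]\ \text{ on }[-1,1],\qquad\psi(y)=\tfrac{15}4(3y^2-1).$$

Its mean is zero and its variance is $v(w)$. For $c_0$ small, all these laws lie in $\mathcal P$.

With probability tending to one, every cube contains at most $2n/K$ covariates. Condition on such covariates. In cube $z$, the likelihood ratio against $\mu_z=0$ is

$$\Lambda_\mu=\prod_i\{1+\tau\mu\Psi_z(W_i)\psi(Y_i)\}.$$

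Expanding the product in $E_0(\Lambda_\mu\Lambda_{\mu'})$ gives

$$E_0(\Lambda_\mu\Lambda_{\mu'})=\sum_{j\ge0}b_j(\mu\mu')^j,\qquad0\le b_j\le\frac{\kappa^j}{j!},\qquad\kappa=\frac{2n\tau^2E_0\psi^2}{K}\le Cc_0^2\log n. \tag{S6}$$

*Case 1: $a\ge K^{-2/3}$.* Draw the $\mu_z$ independently from $\nu_0$ or from $\nu_1$, as given by Lemma S3 with $k=\lceil\log n\rceil$. By (S6), the squared $L_2$ distance between the two mixed likelihood ratios in one cube is at most

$$4\sum_{j>k}\kappa^j/j!\le n^{-3}$$

when $c_0$ is small. The total variation distance between the two data laws is thus at most $Kn^{-3/2}+o(1)$, which tends to zero.

Under either prior, at most $aK$ of the $\mu_z$ are positive with probability tending to one. On that event,

$$P\{v(W)>1/3\}\le a\le a_0\le P\{v(W)\ge1/3\}.$$

The minimum in (2) is then attained at $t=1/3$, and

$$S(a)=\frac13+\frac1aE\{v(W)-\tfrac13\}_+=\frac13+\frac{\tau\int\Psi}{aK}\sum_z(\mu_z)_+. \tag{S7}$$

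The prior means of the last expression differ by at least $cr_n\log(2/a)$. Its prior standard deviation is at most $\tau/\sqrt{aK}\le\tau K^{-1/6}=o(r_n)$. An estimator with error a small fraction of this difference would distinguish the two mixtures. This proves (7).

*Case 2: $a<K^{-2/3}$.* Compare $\mu\equiv0$ with independent Bernoulli coefficients of mean $p=2K^{-2/3}/\omega_0$. By (S6), the chi-squared divergence is at most

$$\{1+p^2\exp(\kappa)\}^K-1,$$

which tends to zero for $c_0$ small. In the first case $S(a)=1/3$. In the second, with probability tending to one, $v=1/3+\tau$ on a set of mass greater than $a$, so $S(a)=1/3+\tau$. Since $a\ge M^{d/\beta}$, we have $\tau\ge cr_n\log(2/a)$, and (7) follows.

All the limits in both cases are uniform in $a$. ∎

### S4. Proof of Theorem 3

For $\lambda\in[1/L,\pi_L^{-2}]$ and $x\in[0,1]$, put

$$\varphi_\lambda(x)=\min_{\pi_L\le p\le1}(x/p+\lambda p).$$

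The minimizer $p_\lambda(x)$ is $\sqrt{x/\lambda}$ clipped to $[\pi_L,1]$, as in [1]. It is Lipschitz in $(x,\lambda)$, and $\varphi_\lambda'=1/p_\lambda$.

The mean $Ep_\lambda(v)$ passes continuously from $1$ to $\pi_L$ over this range of $\lambda$. So weak duality is attained, and

$$C^-(q):=V^-(q)-A=\max_\lambda\{E\varphi_\lambda(v)-\lambda(1-q)\}. \tag{S8}$$

Let $\check v$ be the fit of $X$ on the third sample, with side of order $(\log^2n/n)^{1/d}$. Define $\hat C^-$ by replacing $E\varphi_\lambda(v)$ in (S8) with

$$P_{n'}\{\check v/p_\lambda(\tilde v)+\lambda p_\lambda(\tilde v)\},$$

where $P_{n'}$ averages over the evaluation points.

The expression $v/p_\lambda(\tilde v)+\lambda p_\lambda(\tilde v)$ is the tangent to $\varphi_\lambda$ at $\tilde v$, evaluated at $v$. On the event of Section S2, it differs from $\varphi_\lambda(v)$ by at most $CM^2$. Hence

$$\sup_q|\hat C^--C^-|\le CM^2+\sup_\lambda|G_1(\lambda)|+\sup_\lambda|G_2(\lambda)|,$$

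where $G_1=P_{n'}\{(\check v-v)/p_\lambda(\tilde v)\}$ and $G_2=(P_{n'}-P)\varphi_\lambda(v)$.

Both processes are Lipschitz in $\lambda$, so $\sup|G_i|\le|G_i(1/L)|+\int|G_i'|$. Lemma S1(c) bounds $E|G_1(\lambda)|$ and, for almost every $\lambda$, $E|G_1'(\lambda)|$ by $C\epsilon_n$. The corresponding terms for $G_2$ are centered averages of bounded variables, with expected absolute value at most $Cn^{-1/2}$. Also $M^2\le C\epsilon_n$. Off the event of Section S2, all the quantities are bounded.

Finally, put $\hat V^-(q)=\hat V_{\rm full}+\hat C^-(q)-\hat C^-(0)$ and use (S1). ∎

### S5. Proofs of the Corollaries

*Corollary 1.* For (i), run Section 3.2 with $X=Y$, clipping to $[-1,1]$ instead of $[0,1]$. Section S2 gives the bound for tail means. With $t=0$ and $\ell=1$, equations (S3) and (S4) and Hoeffding's inequality show that $\hat H_1(0)$ estimates $Em_+$ within $Cr_n$. Repeat with $-Y$ and add. Clipping converts these probability bounds into risk bounds.

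For the lower bounds, take $Y\in\{-1,1\}$ with conditional mean $\tau\sum_z\mu_z\Psi_z$. Section S3 applies with $\psi(y)=y$ and cutoff zero. For $E|m|=2Em_+-Em$, use Case 1 with a fixed $a$. The term $Em$ has the same mean under both priors and standard deviation $o(r_n)$.

For (ii), add independent Gaussian noise to split the observation into a pilot copy with noise level of order $n^{-1/2}$ and $\lceil\log n\rceil$ blocks with noise level of order $\sqrt{\log n/n}$, all independent. Draw the evaluation points uniformly. Orthogonal projections onto piecewise polynomials satisfy Lemma S1(a,b) and are independent across cubes. The derivation of (S3) and (S4) uses nothing else, so the upper bound follows, with clipping to $[-L,L]$.

For the lower bound, take $g=\tau\sum_z\mu_z\Psi_z$. In each cube, $E_0(\Lambda_\mu\Lambda_{\mu'})=\exp(\mu\mu'n\tau^2\int\Psi_z^2)$, which has the form (S6). Case 1 again applies. ∎

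*Corollary 2.* By (3), (S8) and $v\ge1/L$, both endpoints are continuous and increase in $q$ with slope at least $1/L$. Substitute the estimators in (4), taking the supremum of an empty set to be zero. Each threshold error is then at most $C$ times the sum of the uniform endpoint error and $|\hat V_{\rm full}-V_{\rm full}|$. Theorems 1 and 3, (S1) and Markov's inequality give (iii) and the upper bound in (i).

For the lower bounds, put $q_0=\pi_L(1/\rho_0-1)$ and $a_*=q_0/(1-\pi_L)\in(0,1)$. Use Case 1 of Section S3 with $a=a_*/2$ and $a_0=(1+a_*)/2$. With prior probability tending to one, (S7) holds for all tail masses in $[a_*/2,a_0]$. Also $q_G^*\to q_0$ and $V_{\rm full}=Ev$. Solving (4) gives

$$q_G^*=3q_0Ev-3(1-\pi_L)E(v-\tfrac13)_+.$$

The term $Ev$ has the same mean under both priors. So $q_G^*$ concentrates within $o(r_n)$ of two values at least $cr_n$ apart. This proves (i).

For (ii), fix an integer $D$ and use the priors $(1-i/D)\nu_0+(i/D)\nu_1$ for $0\le i\le D$. They share their first $k$ moments, so their data laws are all within $o(1)$ in total variation. Under them, $q_G^*$ concentrates near $D+1$ values with spacing at least $cr_n/D$. An interval of length $o(r_n)$ meets at most one of these neighborhoods. Its average coverage is thus at most $1/(D+1)+o(1)$. Let $D\to\infty$. ∎

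### S6. Proof of Theorem 4

Fix the law and $n$. Partition the covariate space into cubes of side $h$, and attach an independent uniform variable $U_z$ to each cube. We construct random laws, keeping $f$ and $e$, in which the conditional law of $Y$ at $w$ depends on the variable of its cube and averages to the original conditional law.

When the $n$ covariates lie in distinct cubes, the mixed sample has the original distribution. The total variation distance is therefore at most $Ln^2h^d$, which tends to zero with $h$.

For (i), let $Y$ at $w$ equal the $U_z$-quantile of its original conditional law. Each random law has $v\equiv0$, so its phase is guaranteed. Average the validity bound and let $h\to0$.

For (ii), equation (2) gives

$$aS^\dagger(a)=\inf_g\max_\sigma E[\sigma(W,Y)\{Y-g(W)\}^2].$$

The set $\{0\le\sigma\le1,\ E\sigma=a\}$ is convex and weakly compact in $L_2$. The objective is linear and weakly continuous in $\sigma$, and convex and continuous in $g$. Sion's minimax theorem [17] therefore allows the two optimizations to be exchanged.

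Let $\sigma$ be a maximizer, and put $s(w)=E(\sigma\mid W=w)$. Let $F_w^1$ and $F_w^0$ be the conditional laws of $Y$ tilted by $\sigma$ and by $1-\sigma$, and let $v_1(w)$ be the variance of $F_w^1$. Minimizing over $g$ gives

$$aS^\dagger(a)=E\{s(W)v_1(W)\}.$$

Use $F_w^1$ on the random set $\mathcal E=\{w:U_{z(w)}\le s(w)\}$, and $F_w^0$ elsewhere. As $h\to0$, Chebyshev's inequality gives three limits in probability:

- the mass of $\mathcal E$ tends to $a$;
- $\int_{\mathcal E}v_1f$ tends to $aS^\dagger(a)$;
- the variance of $Y$ tends to $V_{\rm full}$.

The random law thus has tail mean at least $S^\dagger(a)-o_P(1)$. Under the inequality in (ii), its phase is not guaranteed, with probability tending to one. Average the validity bound again.

For the converse, let the learner produce $\hat g$, clipped to $[-1,1]$, and $\hat t\in[0,4]$ from half of the data. Since $v\le E[\{Y-\hat g(W)\}^2\mid W]$, Jensen's inequality shows that $S(a)$ is at most the risk in (10) at $(\hat g,\hat t)$.

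On the other half, estimate this risk, $EY$ and $EY^2$ with the known weights $R/e(W)$. Hoeffding's inequality gives simultaneous limits at level $1-\delta$, with widths of order $\sqrt{\log(6/\delta)/n}$ for fixed $a$. These yield an upper limit for $S(a)$ and a lower limit for $V_{\rm full}$.

Return "guaranteed" if those limits satisfy $(q/\pi_L)S(a)\le(1/\rho_0-1)V_{\rm full}$, and "indeterminate" otherwise. The rule is valid by (3). If the learner's risk converges to $S^\dagger(a)$, the two limits converge to $S^\dagger(a)$ and $V_{\rm full}$, which proves the last claim. ∎
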